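# What sets the rank of a self-supervised representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensional collapse in self-supervised learning (SSL) is usually traced to low-rank minima of the loss. The landscape theory of Ziyin et al. (2023a) left open what the training dynamics contributes. We determine the limiting rank of minibatch SGD in their normalized linear model, for the exact InfoNCE loss and a general class of losses that are convex in the Gram matrix. For isotropic data, every local minimum has full rank and a flat spectrum. Nevertheless, the $k$-th singular value survives if $k(k-1)<p$ and decays exponentially if $k(k-1)>p$, up to a relative error that vanishes with the step size. The number $p$ is explicit and of the order of batch size over learning rate, so the rank obeys a square-root law. Smooth nonconvex losses cannot improve on this order. We also prove that collapse is unavoidable for nonlinear, anisotropic, non-Gaussian features: at learning rates of order $1/d$, at most $O(d^{6/7}\log d)$ of the $d$ dimensions remain.

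## 1 Introduction

Representations learned by SSL often occupy a small subspace of the space available to them (Jing et al., 2022). Ziyin et al. (2023a) analyzed this *dimensional collapse* through a quartic expansion of the loss. In their theory a direction is lost when the curvature at the origin, corrected for normalization, disfavors it. They noted that this accounts only for collapses already present in the minima, and they posed the role of the dynamics as an open problem.

It has since become clear that gradient noise can make low-rank saddles attractive. This leaves the quantitative question: how many dimensions does SGD keep? An answer must show both that the excess modes die and that the others survive. It cannot come from linearizing at one saddle, because the iterates never settle near any one point.

The thesis of this work is: *under normalization, minibatch noise limits the rank that SGD can sustain, even if the landscape favors full rank.* We show that

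1. for isotropic Gaussian data, the limiting rank is governed by the threshold $k(k-1)=p$, with $p$ computed from two derivatives of the loss (Theorem 1);
2. at learning rate $\eta$, the resulting bound $O(\eta^{-1/2})$ holds without convexity (Theorem 2);
3. for general sub-Gaussian features with nondegenerate noise, only a vanishing fraction of the dimensions remains when $\eta$ is of order $1/d$ (Theorem 3).

All three results concern the discrete algorithm. They hold almost surely from every full-rank initialization, with no diffusion approximation and no truncation of the loss.

## 2 Related Works

**Collapse in SSL.** Jing et al. (2022) attribute collapse to strong augmentation and to the implicit bias of gradient flow. Ziyin et al. (2023a) classify the stationary points of an effective landscape. Li et al. (2025) describe a collapse caused by overshooting at large learning rates. These mechanisms are deterministic. The one studied here occurs when the landscape is benign and the steps are small.

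**Low-rank bias of SGD.** SGD can be attracted to saddles and invariant sets (Ziyin et al., 2022; Chen et al., 2023). Ziyin et al. (2023b) and Ziyin (2024) characterize this attraction by the Lyapunov exponent of the dynamics linearized at a saddle. Wang and Jacot (2023) prove one-way jumps to lower rank in deep matrix completion. With batch size $B$ and weight decay $\lambda$, Galanti et al. (2022) bound the approximate rank by a quantity of order $B/(\eta\lambda)$.

The closest mechanism is that of Varre et al. (2024). In a diffusion model of SGD for linear regression networks, they find that the singular values repel and that a determinant decays. To our knowledge, no previous work gives matching upper and lower bounds on the limiting rank of an SSL model under SGD, or the square-root law. Bounds of order $1/\eta$ are vacuous in our regime, where $d\le1/\eta$.

**Tools.** Computing Lyapunov exponents through volumes is classical, as is their equal spacing for weak isotropic noise (Newman, 1986). Bednarski et al. (2025) prove gaps for prescribed matrices under nondegenerate additive noise, whereas our perturbations have low rank and depend on the state. Our survival proof adapts the invasion-rate method of stochastic population dynamics (Schreiber et al., 2011). Theorem 3 uses a regularized version of the Perron eigenmatrix of a positive map (Evans and Høegh-Krohn, 1978).

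## 3 A Dynamical Theory of Dimensional Collapse

Let $f(x)=Wx$ with $W\in\mathbb R^{n\times d}$. A minibatch is a matrix $X\in\mathbb R^{m\times d}$ whose rows are augmented views. A loss that is invariant under orthogonal maps of the output is a function $\ell(K)$ of the Gram matrix $K=XW^TWX^T$. We write $\ell'(K)$ for its gradient, a symmetric matrix, and $\ell''(K)$ for its Hessian.

Each iteration takes a gradient step on a fresh minibatch and rescales to $\|W\|_F^2=c$:

$$
W_{t+1}=\sqrt c\,\frac{W_tA_t}{\|W_tA_t\|_F},\qquad A_t=I-2\eta X_t^T\ell'(K_t)X_t. \tag{1}
$$

For whitened inputs this enforces $\mathbb E|f(x)|^2=c$, the normalization studied by Ziyin et al. (2023a). Throughout, $W_0$ has rank $n\le d$, and $0<c\le\bar c$ for a fixed $\bar c$.

Let $s_1(t)\ge s_2(t)\ge\cdots$ be the eigenvalues of $S_t=W_t^TW_t/c$. They sum to one. For $k\le n$, mode $k$ **collapses** if, almost surely,

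$$\limsup_{t\to\infty}\tfrac1t\log s_k(t)<0.$$

It **survives** if, almost surely,

$$\lim_{\tau\downarrow0}\ \limsup_{T\to\infty}\tfrac1T\#\{t<T:s_k(t)\le\tau\}=0.$$

We begin with isotropic data, where the landscape has no reason to discard any direction. All proofs are in Appendix B.

**Assumption 1.** The columns of $X$ are i.i.d. $\mathcal N(0,R)$ with $R\succ0$, and $d\ge n+m$. The loss $\ell$ is $C^3$ near the positive semidefinite cone. On this cone, its derivatives up to order three grow at most polynomially and $\ell'\ne0$.

The standard example has $B$ data points $\hat x\sim\mathcal N(0,\rho I)$ with $0<\rho<1$. Each gives two views $x,x'$ by adding independent $\mathcal N(0,(1-\rho)I)$ noise. Then $m=2B$ and $R=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)\otimes I_B$.

### 3.1 Rank of a Linear Model

**Assumption 2.** The loss $\ell$ is convex in $K$, and $\ell''(K)\neq0$ for every $K\succeq0$.

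**InfoNCE.** For $B\ge3$ and $\alpha\ge0$, both assumptions hold for the weighted InfoNCE loss

$$
\ell=\frac1B\sum_i\Big[-\sigma_{ii}+\log\Big(\alpha e^{\sigma_{ii}}+\sum_{j\ne i}e^{\sigma_{ij}}\Big)\Big], \tag{2}
$$

with either $\sigma_{ij}=f(x_i)\cdot f(x_j')$ or $\sigma_{ij}=-\frac12|f(x_i)-f(x'_j)|^2$. The case $\alpha=1$ is InfoNCE (Oord et al., 2018).

**Spectral contrastive loss.** They also hold for the loss of HaoChen et al. (2021),

$$\ell=-\frac2B\sum_i f(x_i)\cdot f(x_i')+\frac1{B(B-1)}\sum_{i\neq j}\big(f(x_i)\cdot f(x_j')\big)^2.$$

**Landscape analysis.** The exact landscape of these losses predicts no collapse.

**Proposition 1.** *Under Assumptions 1 and 2, the global minima of $\mathbb E\,\ell$ on the sphere $\|W\|_F^2=c$ are exactly the matrices with $WW^T=(c/n)I$. Every other stationary point has a direction of negative curvature.*

**Dynamical analysis.** Let $\xi\sim\mathcal N(0,R)$ and $\Xi=\xi\xi^T-R$. Define

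$$
\kappa=\mathbb E\,\ell''(cR)[\Xi,\Xi],\qquad v=\operatorname{Tr}\big[(\ell'(cR)R)^2\big],\qquad p=\frac{c\,\kappa}{2\eta v}. \tag{3}
$$

Here $\kappa$ measures how strongly the loss penalizes an uneven spectrum, and $v$ measures the gradient noise. Both are positive. The following is our main result.

**Theorem 1 (Rank law).** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is $\theta_0=\theta_0(\ell,R,\bar c,\varepsilon)>0$ such that, whenever $\eta d\le\theta_0$, the following holds for all $k\le n$.*

1. *If $k(k-1)\le(1-\varepsilon)p$, mode $k$ survives.*
2. *If $k(k-1)\ge(1+\varepsilon)p$, mode $k$ collapses, and almost surely*
$$\limsup_{t\to\infty}\tfrac1t\log s_k(t)\le-2\varepsilon v\eta^2\sqrt p.$$

| Loss | $p\cdot\eta(1+\rho^2)/c$ |
|---|---|
| Spectral contrastive | $B/2$ |
| Weighted InfoNCE, inner product | $B-2+\alpha(2+\rho^2)e^{c\rho}$ |
| Weighted InfoNCE, squared distance | $\frac32(B-2)+\alpha(3-2\rho+\rho^2)e^{c\rho}$ |

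*Table 1: The threshold $p$ for common losses. See Appendix A for the computation.*

For large $p$, the limiting rank is $\min(n,\sqrt p)$ up to a relative error $O(\varepsilon+p^{-1/2})$. The theorem is uniform in $c$, so it also covers bounded $p$. If no number $k(k-1)$ lies in $((1-\varepsilon)p,(1+\varepsilon)p)$, the limiting rank is exactly

$$\min\Big(n,\Big\lfloor\tfrac{1+\sqrt{1+4p}}2\Big\rfloor\Big).$$

The threshold has a simple explanation. Put

$$a=4\eta c\kappa,\qquad b=8\eta^2v,\qquad\text{so that }p=a/b.$$

Orthogonalize the rows of $W$ into $u_1,u_2,\dots$. We prove that the $j$-th orthogonalized squared length grows at the logarithmic rate

$$\lambda_j\approx g-2bj-a\,u_j^TSu_j,$$

where $g$ does not depend on $j$. Noise thus spaces the rates by $2b$. The loss counteracts this by slowing the large modes, but the total slowing is at most $a$ because $\operatorname{Tr}S=1$. Bringing the first $k$ rates to a common value costs $\sum_{j\le k}2b(k-j)=bk(k-1)$. This is affordable precisely when $k(k-1)\le p$.

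### 3.2 Rank without Convexity

**Theorem 2.** *Under Assumption 1 alone, there are $\theta_0,C>0$ depending only on $(\ell,R,\bar c)$ such that, if $\eta d\le\theta_0$, every mode $k\ge C\eta^{-1/2}$ collapses.*

This covers the cosine similarity of SimCLR (Chen et al., 2020) at any fixed temperature, with outputs normalized as $f/\sqrt{\epsilon+|f|^2}$ for a fixed $\epsilon>0$. It also covers added smooth penalties on the Gram matrix, as long as Assumption 1 holds. By Theorem 1, the exponent $1/2$ is optimal.

## 4 Implications

### 4.1 Relevance to Nonlinear Models

Now let $x,x'\in\mathbb R^d$ be the outputs of an arbitrary backbone on two conditionally i.i.d. views of a data point, and let $W$ be the last layer. We drop Gaussianity and isotropy. The data and augmentation covariances need not commute.

**Assumption 3.** For a constant $L$, we have $|x|^2\le Ld$ and $\mathbb Ee^{u\cdot x}\le e^{L|u|^2}$ for all $u$. For all unit vectors $u,w$,

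$$\mathbb E\big[\big((u\cdot x)(w\cdot x')+(u\cdot x')(w\cdot x)\big)^2\big]\ge1/L.$$

Each step samples $B$ positive pairs and averages the negatives $y$ over the distribution of $x$, as in Wang and Isola (2020). The loss is

$$
\frac1B\sum_{i=1}^B\Big[-f(x_i)\cdot f(x_i')+\log\mathbb E_y\,e^{f(x_i)\cdot f(y)}\Big]. \tag{4}
$$

We also allow its spectral version, whose second term is $\frac12\mathbb E_y(f(x_i)\cdot f(y))^2$. As before, $W$ is rescaled after each gradient step. Write $N=\frac1B\sum_i(x_ix_i'^T+x_i'x_i^T)$.

**Theorem 3.** *There is $\theta_0=\theta_0(L,\bar c)>0$ such that, for every $\theta\in(0,\theta_0]$, there is $C=C(L,\bar c,B,\theta)$ with the following property. Under Assumption 3, with $d\geq2$ and $\eta=\theta/d$, every mode $k\ge Cd^{6/7}\log d$ collapses.*

*The conclusion persists if the backbone is updated by any rule depending on the past, under two conditions. Assumption 3 must hold at every step. Within each consecutive window of $\lceil d^{8/7}\rceil$ steps, the first two moments of $u^TNw$ must vary by at most $d^{-2/7}$ for all unit $u,w$.*

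Between windows the backbone may change arbitrarily. No landscape argument can give this conclusion. For example, Assumption 3 holds for uniform binary features augmented by independent random sign flips. There the spectral loss equals $\frac12\|WW^T\|_F^2$ plus a constant on the sphere, so its minimizers have full rank.

**A connection to quantum measurement.** The update $S\mapsto ASA/\operatorname{Tr}(SA^2)$ has the form of a weak measurement of a density matrix. Repeated measurements typically purify the state (Maassen and Kümmerer, 2006), which here means collapse to rank one. The repulsive part of the loss acts as a feedback against purification, and Theorem 1 gives the rank that this feedback can sustain.

### 4.2 Learning Rate, Batch Size and Width

In the setting of Theorem 1, keeping all $n$ modes requires, to leading order,

$$\eta<\frac{c\kappa}{2v\,n(n-1)}.$$

For the losses in Table 1 with bounded $c$, the right side is of order $cB/n^2$. Doubling the usable width therefore requires a fourfold increase of $B/\eta$, and widening the output beyond $\sqrt p$ adds no rank. When $n$ is comparable to $d$, collapse begins at $\eta\asymp d^{-2}$. There $\|A_t-I\|$ is only of order $1/d$, so the effect is unrelated to overshooting.

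## 5 Conclusion

We have determined how many dimensions SGD keeps in a standard model of SSL. A landscape whose only minima have full rank still produces an exact dimensional collapse, with transitions at $p=2,6,12,\dots$ and a rank of order $\sqrt{cB/\eta}$.

The results have several limits. The sharp constant and the survival statement are proved for isotropic Gaussian data and convex losses. Theorem 3 uses population negatives, and we do not claim that its exponent $6/7$ is optimal. The admissible step size may depend on the batch size. All statements concern the long-time behavior of plain SGD with a constant learning rate and a fixed weight norm. Momentum and adaptive optimizers remain open.

## Appendix A. Computation of Table 1

In all three cases $\ell'(cR)=\frac12\left(\begin{smallmatrix}0&T\\T&0\end{smallmatrix}\right)$ for a symmetric matrix $T$, so $v=\frac12(1+\rho^2)\operatorname{Tr}T^2$. For the spectral loss, $T=-2I/B$ and $\kappa=2$.

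For (2), let $q=1/(\alpha e^{c\rho}+B-1)$. At $K=cR$, each negative has softmax weight $q$ and the positive has weight $\alpha e^{c\rho}q$. Hence $T=-q(I-\mathbf 1\mathbf 1^T/B)$ and $\operatorname{Tr}T^2=(B-1)q^2$. The rows and columns of $T$ sum to zero, so the squared norms in the distance version do not contribute to $\ell'(cR)$.

The Hessian is the average over $i$ of the softmax variance of the perturbed scores. After a term common to all $j$ is removed, these perturbations are centered and uncorrelated. Let $v_+$ be the variance for the positive and $v_-$ that for a negative. Then

$$\kappa=(B-1)q^2\big[\alpha e^{c\rho}(v_++v_-)+(B-2)v_-\big].$$

For inner products, $(v_+,v_-)=(1+\rho^2,1)$. For squared distances, $(v_+,v_-)=(\frac32-2\rho+\rho^2,\frac32)$. Substituting into (3) gives the table.

## Appendix B. Proofs

### B.1 One step of SGD

In B.1–B.4, implied constants depend only on $(\ell,R,\bar c)$. A random quantity is $O(t)$ if each of its $L^q$ norms is $O_q(t)$. Put $\theta=\eta d\le1$.

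The sequence $S_t$ is a Markov chain on the compact set

$$\mathcal S=\{S\succeq0:\operatorname{Tr}S=1,\ \operatorname{rank}S\le n\}.$$

One step $S\mapsto S'$ is given by

$$K=cXSX^T,\qquad M=2\ell'(K),\qquad A=I-\eta X^TMX,\qquad S'=\frac{ASA}{\operatorname{Tr}(SA^2)}.$$

Let $e_i$ be an orthonormal eigenbasis of $S$, and put $\xi_i=Xe_i$ and $\Xi_i=\xi_i\xi_i^T-R$. The $\xi_i$ are i.i.d. $\mathcal N(0,R)$, so

$$K-cR=c\sum_is_i\Xi_i=O(c\|S\|_F).$$

Set $\delta=\delta(S)=\theta+c\|S\|_F$.

**Lemma 1.** *Uniformly on $\mathcal S$, we have $\mathbb E(\log\|A\|+\log\|A^{-1}\|)^2\lesssim\log^2(2+d)$.*

*Proof.* Choose $V\in\mathbb R^{d\times m}$ with orthonormal columns in $\ker S$. Then $Z=XV$ is independent of $X_0=X(I-VV^T)$, and $M$ depends only on $X_0$. Given $X_0$,

$$\det A=\det\big(I_m-\eta M(X_0X_0^T+ZZ^T)\big)=:\mathcal P(Z)$$

is a polynomial of degree at most $2m$ in $m^2$ Gaussian variables. It equals $1$ at the complex point $Z=\mathrm i(X_0X_0^T)^{1/2}$. By equivalence of norms on such polynomials, $\|\mathcal P\|_{L^2}\gtrsim(1+\|X_0\|)^{-2m}$.

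The inequality of Carbery and Wright (2001) states that a real polynomial of degree at most $j$ in a Gaussian vector satisfies $\mathbb P(|\mathcal P|\le\tau\|\mathcal P\|_{L^2})\le Cj\tau^{1/j}$. Thus the negative part of $\log|\det A|$ is $O(\log(2+d))$.

Finally, $\|A\|=O(1)$, and at most $m<d$ eigenvalues of $A$ differ from $1$. Hence $\|A\|\geq1$ and $1\le\|A^{-1}\|\le\|A\|^m/|\det A|$. ∎

In particular, $A$ is almost surely invertible, so the chain preserves rank and is Feller. All logarithmic increments below have uniformly bounded second moments. They are therefore uniformly integrable. By the martingale strong law, their time averages and the time averages of their conditional means differ by $o(1)$ almost surely.

Define $H=\mathbb E[X^TMX]-\mathbb E\operatorname{Tr}(MR)\,I$.

**Lemma 2.** *The matrix $H$ is diagonal in the basis $e_i$ and vanishes on $\ker S$. Under Assumption 2, $H\succeq C^{-1}cS$.*

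*Proof.* Changing the sign of one $\xi_i$ leaves $K$ unchanged, so $H$ is diagonal. The matrix $K_i=K-cs_i\Xi_i$ is positive semidefinite and independent of $\xi_i$. Therefore

$$H_{ii}=2\,\mathbb E\langle\ell'(K)-\ell'(K_i),\Xi_i\rangle=2cs_i\int_0^1\mathbb E\,\ell''(K_i+tcs_i\Xi_i)[\Xi_i,\Xi_i]\,dt.$$

Under Assumption 2, the function $\kappa(Y)=\mathbb E\,\ell''(Y)[\Xi,\Xi]$ is continuous and positive for $Y\succeq0$, because the support of $\Xi$ spans the symmetric matrices. Since $\mathbb E\operatorname{Tr}K_i\le\bar c\operatorname{Tr}R$, Markov's inequality gives $\mathbb E\,\kappa(K_i)\gtrsim1$. The integrand is nonnegative and at least $\mathbb E\,\kappa(K_i)-O(t)$. Integrating over a short initial interval proves the claim. ∎

For orthonormal vectors $u_1,u_2,\dots$, let $U_k=(u_1,\dots,u_k)$ and $\Delta_k=\det(U_k^TA^2U_k)$, with $\Delta_0=1$. Define

$$\lambda_k=\mathbb E\log\frac{\Delta_k}{\Delta_{k-1}},\qquad\Lambda_k=\sum_{j\le k}\lambda_j,\qquad\psi=\mathbb E\log\operatorname{Tr}(SA^2).$$

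**Lemma 3.** *There are a continuous function $g(S)$ and a function $h(u)=h(u,S)$ such that, for $k\le\min(d,\eta^{-2/3})$,*

$$\lambda_k=g-h(u_k)-2bk+O(\delta\eta^2k),\qquad h(u)=\big(a+O(\delta\eta c)\big)\,u^TSu, \tag{5}$$

$$\lambda_k=g-4\eta^2k\,\mathbb E\operatorname{Tr}[(MR)^2]+O\big(\eta\,u_k^TSu_k+\eta^2\sqrt k+\theta\eta^2k\big), \tag{6}$$

$$\psi\le g-\sum_is_ih(e_i)+O(\eta^2). \tag{7}$$

*Under Assumption 2 and for small $\theta$, we also have $h(u)\gtrsim\eta c\,u^TSu$.*

*Proof.* **Expansion.** Put $Q=XX^T=O(d)$ and $\widetilde M=M-\frac\eta2MQM$. Then

$$A^2=I-2\eta X^T\widetilde MX,\qquad\widetilde M=M+O(\theta)=2\ell'(cR)+O(\delta).$$

Write $u=u_k$, $\xi=Xu$ and $J=XU_{k-1}U_{k-1}^TX^T$. The matrix $J$ is independent of $\xi$, has mean $(k-1)R$, and equals $kR+O(\sqrt k)$. Sylvester's identity and the rank-one determinant formula give

$$\Delta_k/\Delta_{k-1}=1-2\eta\,\xi^T(I-2\eta\widetilde MJ)^{-1}\widetilde M\xi.$$

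Expand the inverse and the logarithm on the event $\eta\|\widetilde M\|(\|J\|+|\xi|^2)\le1/8$. For every $q$, the complement has probability $O_q((\eta k)^q)=O_q(\eta^{q/3})$. By Lemma 1 and Cauchy–Schwarz, it contributes $O(\eta^4)$. Hence

$$\lambda_k=-2\eta\,\mathbb E\,\xi^T\widetilde M\xi-4\eta^2\,\mathbb E\,\xi^T\widetilde MJ\widetilde M\xi-2\eta^2\,\mathbb E(\xi^T\widetilde M\xi)^2+O(\eta^3k^2). \tag{8}$$

The remainder is $O(\theta\eta^2k)$ because $k\le d$. Below, "const" denotes a bounded number depending only on $(\ell,R,c)$.

**First term.** Let $\Xi=\xi\xi^T-R$. Let $\partial_i$ differentiate in the $i$-th coordinate of $\xi$, with $X(I-uu^T)$ held fixed. For a matrix function $\Phi$, Gaussian integration by parts gives

$$\mathbb E\langle\Phi,\Xi\rangle=\sum_{i,j,i',j'}R_{ii'}R_{jj'}\,\mathbb E\,\partial_{i'}\partial_{j'}\Phi_{ij}. \tag{9}$$

We have $\partial K=O(c|Su|)$, and $\partial^2K$ is $c\,u^TSu$ times a constant. Also $\partial Q=O(1)$, and $\partial^2Q$ is constant. Note that $|Su|^2\le\|S\|_F\,u^TSu$.

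Take $\Phi=M$. The terms containing $\ell'''$ are $O(c^2\|S\|_F\,u^TSu)$. So is the error from replacing $\ell''(K)$ by $\ell''(cR)$ in the other terms. What remains is the value of (9) for the linear map $K\mapsto2\ell''(cR)[K]$. Since $K$ equals $c(u^TSu)\xi\xi^T$ plus a term affine in $\xi$, this value is $2c\kappa\,u^TSu$. Thus

$$u^THu=\mathbb E\langle M,\Xi\rangle=2c\big(\kappa+O(\delta)\big)u^TSu.$$

Next take $\Phi=MQM$. The terms in which $Q$ is not differentiated sum to some $h_1(u)=O(dc\,u^TSu)$. Those in which it is differentiated once are $O(c|Su|)=O(\delta)$. Those in which it is differentiated twice give $\text{const}+O(\delta)$. Define

$$h(u)=2\eta\,u^THu-\eta^2h_1(u)=2\eta\,u^THu+O(\theta\eta c\,u^TSu).$$

This satisfies the estimate in (5), and Lemma 2 gives the lower bound on $h$. We have shown that

$$2\eta\,\mathbb E\,\xi^T\widetilde M\xi=2\eta\,\mathbb E\operatorname{Tr}(\widetilde MR)+h(u)+\eta^2(\text{const}+O(\delta)). \tag{10}$$

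**Other terms.** Replacing $\widetilde M$ by $2\ell'(cR)$ gives

$$\mathbb E\,\xi^T\widetilde MJ\widetilde M\xi=4v(k-1)+O(\delta k),\qquad\mathbb E(\xi^T\widetilde M\xi)^2=\text{const}+O(\delta).$$

This proves (5) with $g=-2\eta\,\mathbb E\operatorname{Tr}(\widetilde MR)+\eta^2\,\text{const}$.

For (6), use instead

$$\mathbb E\,\xi^T\widetilde MJ\widetilde M\xi=k\,\mathbb E\,\xi^TMRM\xi+O(\sqrt k+\theta k).$$

By (9), $\mathbb E\,\xi^TMRM\xi=\mathbb E\operatorname{Tr}[(MR)^2]+O(u^TSu)$. Since $\eta^2k\le\eta$, (6) follows.

Finally, $\psi\le\mathbb E\operatorname{Tr}(SA^2)-1=-2\eta\sum_is_i\,\mathbb E\,\xi_i^T\widetilde M\xi_i$, so (10) gives (7). ∎

### B.2 Proof of Proposition 1

*Proof.* The population gradient is $WH$ plus a multiple of $W$. At a stationary point, $H_{ii}$ is therefore the same for all $i$ with $s_i>0$.

For $i\ne j$, let $Y=\Xi_i-\Xi_j$ and $\bar K=K-\frac c2(s_i-s_j)Y$. Exchanging $\xi_i$ and $\xi_j$ fixes $\bar K$ and negates $Y$. Hence $\mathbb E\langle\ell'(\bar K),Y\rangle=0$, and

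$$H_{ii}-H_{jj}=c(s_i-s_j)\int_0^1\mathbb E\,\ell''\big((1-t)\bar K+tK\big)[Y,Y]\,dt.$$

The integral is positive. To see this, fix the other $\xi$'s and let $K_0$ be the value of $K$ at $\xi_i=\xi_j=0$. Some $y$ has $\ell''(K_0)[yy^T,yy^T]>0$. The nonnegative integrand is then positive near $(\xi_i,\xi_j)=(\tau y,0)$ for small $\tau\neq0$. So all nonzero $s_i$ are equal.

If $\operatorname{rank}W<n$, take unit vectors $y\in\ker W^T$ and $u\in\ker W$. Along the curve $\sqrt{1-t^2}\,W+t\sqrt c\,yu^T$, the loss changes by $-\frac c2t^2\operatorname{Tr}(SH)+o(t^2)$. By Lemma 2 this is a direction of negative curvature.

The remaining stationary points satisfy $WW^T=(c/n)I$. All such matrices have the same loss by isotropy, and this value must be the minimum. ∎

### B.3 Proof of Theorem 1

*Proof.* By continuity on $[0,\bar c]$, we have $\kappa\asymp v\asymp1$, so $p\asymp c/\eta$. All indices used below are $O(1+\sqrt p)=O(\eta^{-1/2})$. Lemma 3 therefore applies once $\theta_0$ is small.

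**Two drift inequalities.** Let $k=r+1\ge2$. Summing (5) gives

$$\Lambda_r/r=g-\frac ar\operatorname{Tr}(U_r^TSU_r)-bk+O\big(\delta(a/r+bk)\big). \tag{11}$$

By (7) and the lower bound on $h$,

$$\psi\le g-C^{-1}\eta c\|S\|_F^2+C\eta^2. \tag{12}$$

Together these imply

$$c^2\|S\|_F^2\le C_1\frac c\eta\,(\Lambda_r/r-\psi)+C_2\,(c^2/r+\eta cr).$$

When $r\asymp1+\sqrt p$, the last term is $O(\sqrt\eta)$. For such $r$, Cauchy–Schwarz yields

$$\operatorname{avg}(\Lambda_r/r-\psi)\le0\quad\Longrightarrow\quad\operatorname{avg}\delta\lesssim\theta+\eta^{1/4}. \tag{13}$$

Here avg is either the upper limit of time averages or the integral against a probability measure.

**Collapse.** It suffices to treat the smallest $k$ with $k(k-1)\ge(1+\varepsilon)p$. Then $k\ge\sqrt p$ and $r=k-1\asymp1+\sqrt p$.

Let $\widehat W_t=W_0A_0\cdots A_{t-1}$ be the unnormalized weights. For a set $\mathcal I$ of rows, let $V_{\mathcal I}(t)$ be the determinant of their Gram matrix. One step multiplies $V_{\mathcal I}$ by $\Delta_{|\mathcal I|}$, computed for an orthonormal basis of the span of those rows. It multiplies $\|\widehat W\|_F^2$ by $\operatorname{Tr}(SA^2)$.

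Fix $\mathcal I=\{1,\dots,r\}$. Since $V_{\mathcal I}^{1/r}\le\|\widehat W\|_F^2$, the hypothesis of (13) holds almost surely for time averages.

For $i>r$, the ratio $V_{\mathcal I\cup\{i\}}/V_{\mathcal I}$ is the squared distance from row $i$ to the span of the first $r$ rows. Projecting all rows onto this span gives a rank-$r$ approximation of $\widehat W$. Hence

$$s_k(t)\le\sum_{i>r}V_{\mathcal I\cup\{i\}}(t)\big/V_{\mathcal I}(t)^{1+1/r}.$$

The logarithm of each summand has conditional mean increment $\lambda_k-\Lambda_r/r$. By (5), (11) and $h\ge0$,

$$\lambda_k-\Lambda_r/r\le a/r-bk+O\big(\delta(a/r+bk)\big).$$

Now $a/r\le bk/(1+\varepsilon)\le(1-\varepsilon/2)bk$. By (13), for small $\theta_0$ the upper time average of the right side is at most $-\varepsilon bk/4\le-2\varepsilon v\eta^2\sqrt p$. This proves part 2.

**Survival.** The chain is Feller on a compact space. So, almost surely, every weak limit point $\pi$ of the empirical measures of $S_0,\dots,S_{T-1}$ is invariant. Since rank is preserved, the restriction of $\pi$ to each rank is also invariant.

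It suffices to prove that every such $\pi$ satisfies $\pi\{s_k=0\}=0$. Indeed, if survival fails, compactness and the portmanteau theorem give a limit point for which $\pi\{s_k\le\tau\}$ is bounded below uniformly in $\tau>0$.

We use induction on $k$, subject to $k(k-1)\le(1-\varepsilon)p$. The case $k=1$ is trivial. Let $r=k-1\ge1$, and assume that all limit points give zero mass to ranks below $r$.

We will use the following fact twice. Under an invariant measure, a finite function whose increment is integrable has mean increment zero. This follows by truncating the function and applying dominated convergence.

*Step 1: a new mode grows at rank $r$.* Let $S$ have rank $r$, and let $U_r$ span its range. Then $h(u_k)=0$ for every unit $u_k\in\ker S$. By (5), for a suitable constant $C$,

$$\lambda_k-\psi\ge\gamma(S):=g-2bk-C\delta bk-\psi.$$

We claim that $\int\gamma\,d\nu>0$ for every invariant probability measure $\nu$ on the matrices of rank $r$.

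By (12) and $\|S\|_F^2\ge1/r$, we have $\gamma\ge C^{-1}\eta c/r-C\eta^2k$. This is positive if $k^2\le\varepsilon_0p$, for a constant $\varepsilon_0=\varepsilon_0(\ell,R,\bar c)>0$.

Otherwise $r\asymp1+\sqrt p$. The function $\log(s_1\cdots s_r)$ has conditional mean increment $\Lambda_r-r\psi$, so $\int\psi\,d\nu=\int\Lambda_r/r\,d\nu$. Thus (13) applies to $\nu$. Use (11) with $\operatorname{Tr}(U_r^TSU_r)=1$, together with $bk\le(1-\varepsilon)a/r$. This gives

$$\int\gamma\,d\nu\ge\frac ar\big(\varepsilon-O(\theta+\eta^{1/4})\big)>0.$$

*Step 2: the drift near rank $r$.* On $\{s_k>0\}$, define $\mathcal D(S)=\mathbb E\log(s_k(S')/s_k(S))$. By Lemma 1, it is bounded and continuous. Extend it to $\mathcal S$ by taking lower limits. The extension is lower semicontinuous. We claim that $\mathcal D\ge\gamma$ at rank $r$.

Let $S^{(i)}\to S$, where $s_k(S^{(i)})>0$ and $\operatorname{rank}S=r$. Pass to a subsequence along which the top $k$ eigenvectors converge. Let $T^{(i)}\preceq S^{(i)}$ be the truncation of $S^{(i)}$ to these eigenvectors. With $A$ and $\Delta_k$ evaluated at $S^{(i)}$ and these eigenvectors, the nonzero eigenvalues of $AT^{(i)}A$ have product $\Delta_k\prod_{j\le k}s_j(S^{(i)})$. Therefore

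$$\frac{s_k(AS^{(i)}A)}{s_k(S^{(i)})}\ge\Delta_k\prod_{j\le r}\frac{s_j(S^{(i)})}{s_j(AT^{(i)}A)}.$$

For almost every $X$, the right side tends to $\Delta_k/\Delta_r$, evaluated at $S$ and the limiting vectors. The first $r$ of these span the range of $S$. By uniform integrability, $\liminf\mathcal D(S^{(i)})\ge\lambda_k-\psi\ge\gamma(S)$.

*Step 3: conclusion.* Since $\log s_k(t)\le0$ and $s_k(0)>0$, the upper time average of $\mathcal D(S_t)$ is almost surely at most zero. Lower semicontinuity gives $\int\mathcal D\,d\pi\le0$. The set $\{s_k>0\}$ contributes zero by invariance, and ranks below $r$ have no mass. By Step 2,

$$\int_{\operatorname{rank}S=r}\gamma\,d\pi\le0.$$

By Step 1, $\pi$ gives zero mass to rank $r$. This completes the induction. ∎

### B.4 Proof of Theorem 2

*Proof.* Let $w(S)=\mathbb E\operatorname{Tr}[(MR)^2]=\mathbb E\|R^{1/2}MR^{1/2}\|_F^2$. Since $\ell'$ never vanishes and $\mathbb E\operatorname{Tr}K\lesssim1$, we have $w\gtrsim1$. Summing (6) and using $\sum_ju_j^TSu_j\le1$ gives, for every frame,

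$$\Lambda_k/k=g-2\eta^2(k+1)w+O\big(\eta/k+\eta^2\sqrt k+\theta\eta^2k\big).$$

Take $r=\lceil C_0\eta^{-1/2}\rceil$ and $k=2r$, and assume $k\le n$. Choose $C_0$ large and then $\theta_0$ small. For any two frames at the same $S$, we get $\Lambda_k/k-\Lambda_r/r\le-C^{-1}\eta^2r$.

By the Cauchy–Binet formula, the product of the top $k$ squared singular values of $\widehat W$ is at most $\sum_{|\mathcal J|=k}V_{\mathcal J}$. Hence, for a fixed set $\mathcal I$ of $r$ rows,

$$s_k(t)\le\sum_{|\mathcal J|=k}V_{\mathcal J}(t)^{1/k}\big/V_{\mathcal I}(t)^{1/r}. \tag{14}$$

The logarithm of each summand has uniformly negative drift. The martingale strong law finishes the proof. ∎

### B.5 Proof of Theorem 3

Implied constants now depend on $(L,\bar c,B,\theta)$. Comparisons between symmetric matrices are in the semidefinite order. We may assume that $d$ is large, since otherwise the claim is vacuous for large $C$.

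For anisotropic data, the growth rate of a volume depends on its orientation. The next lemma finds a metric that nearly removes this dependence.

**Lemma 4.** *Let $0\preceq D\lesssim I$. Let $\mathcal N$ be a linear map with $\mathcal N(P)\asymp(\operatorname{Tr}P/d)I$ for all $P\succeq0$. For all sufficiently small $s>0$, there are $\mu\asymp1$ and a matrix $P$ with $\operatorname{Tr}P=d$ and $I\lesssim P\lesssim I/s$ such that*

$$-Ck\sqrt s\le\operatorname{Tr}\big[F^T(DP+PD+\mathcal N(P)-2\mu P)F\big]\le Ck\sqrt s+Csd$$

*for every $F\in\mathbb R^{d\times k}$ with $F^TPF=I_k$.*

*Proof.* Let $G=\mu I-D$, and define $\omega=\min(1,\max(0,G/s-1))$ by functional calculus. Consider the linear map

$$\Psi_\mu(P)=\int_0^\infty e^{-tG}\omega\,\mathcal N(P)\,\omega e^{-tG}\,dt+\frac{\operatorname{Tr}P}{ds}(I-\omega^2).$$

The integral converges because $G>s$ on the range of $\omega$. The map is continuous in $\mu$, and for $P\succeq0$,

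$$\Psi_\mu(P)\asymp(\operatorname{Tr}P/d)\max(G,s)^{-1}.$$

By the Perron–Frobenius theorem for cones, a linear map preserving the positive semidefinite cone has an eigenvector in that cone whose eigenvalue is its spectral radius. Taking traces shows that the spectral radius of $\Psi_\mu$ is comparable to $d^{-1}\operatorname{Tr}\max(G,s)^{-1}$. It exceeds $1$ when $\mu\ge s$ is a small constant, and it is below $1$ when $\mu$ is a large constant. By continuity, some $\mu\asymp1$ admits a fixed point $P=\Psi_\mu(P)\succeq0$ with $\operatorname{Tr}P=d$. It satisfies $P\asymp\max(G,s)^{-1}$, which gives the bounds on $P$.

Let $\Pi$ be the spectral projection onto $\{G<2s\}$. Then $\Pi\lesssim sP$, so $\operatorname{rank}\Pi\lesssim sd$ and $\|\Pi F\|\lesssim\sqrt s$. Also $\|F\|\lesssim1$. Computing $GP+PG$ from the fixed-point equation gives

$$DP+PD+\mathcal N(P)-2\mu P=(I-\omega)\mathcal N(P)+\omega\,\mathcal N(P)(I-\omega)-\frac2sG(I-\omega^2).$$

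Since $I-\omega=(I-\omega)\Pi$, the first two terms contribute $O(k\sqrt s)$ to the trace. The last term, with its sign, lies between $-4\Pi$ and $C\Pi/s$. The claim follows from $\operatorname{Tr}(F^T\Pi F)\lesssim s\min(k,sd)$. ∎

*Proof of Theorem 3.* **The update.** One step multiplies $W$ by $A=I+\eta(N-Z)$, where

$$Z=\frac1B\sum_i(x_iz_i^T+z_ix_i^T).$$

For (4), $z_i=\nabla\varphi(cSx_i)$ with $\varphi(u)=\log\mathbb Ee^{u\cdot y}$. For the spectral version, $z_i=c\,\mathbb E[yy^T]Sx_i$.

Assumption 3 forces $\mathbb Ey=0$, so $0\le\varphi(u)\le L|u|^2$. By convexity, $|\nabla\varphi(u)|\le4L|u|$. In both cases, therefore, $|z_i|\le4L\bar c\,|Sx_i|$. It follows that $\|A-I\|\le1/2$ when $\theta\le\theta_0(L,\bar c)$, so all logarithmic increments are bounded. Sub-Gaussianity gives $|Tx|=O(\|T\|_F)$ for every fixed matrix $T$. In particular, $|z_i|=O(1)$.

Put $D=\mathbb EN$ and $\mathcal N(P)=\eta\,\mathbb E[NPN]$. The views are conditionally i.i.d., so $D\succeq0$, and sub-Gaussianity gives $D\lesssim I$. Assumption 3 gives $\mathbb E(u^TNw)^2\asymp1$ for all unit $u,w$. Diagonalizing $P$ then shows that $\mathcal N(P)\asymp(\operatorname{Tr}P/d)I$. Apply Lemma 4 with $s=d^{-2/7}$, and set

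$$r=\lceil s^{-2}\rceil,\qquad k=\lceil C_0d^{6/7}\log d\rceil.$$

We may assume that $k\le n$.

**Volumes in the metric $P$.** For a set $\mathcal I$ of $j\in\{r,k\}$ rows, redefine $V_{\mathcal I}=\det(\widehat W_{\mathcal I}P\widehat W_{\mathcal I}^T)$. One step multiplies it by $\det(I+Y)$, where

$$Y=F^T(APA-P)F,\qquad F=\widehat W_{\mathcal I}^T(\widehat W_{\mathcal I}P\widehat W_{\mathcal I}^T)^{-1/2}.$$

Here $F^TPF=I$, $\|F\|\lesssim1$ and $\|PF\|\lesssim s^{-1/2}$. Conditionally on the past, the following bounds hold in every $L^q$, up to constants.

| $y$ | $\lvert F^Ty\rvert$ | $\lvert F^TPy\rvert$ | $\lvert P^{1/2}y\rvert$ |
|---|---|---|---|
| $x_i$ or $x_i'$ | $\sqrt j$ | $\sqrt{j/s}$ | $\sqrt d$ |
| $z_i$ | $1$ | $s^{-1/2}$ | $s^{-1/2}$ |

The matrix $Y$ is a combination, with bounded coefficients, of boundedly many terms

$$\eta\,(F^Ty_1)(F^TPy_2)^T,\qquad\eta^2\,(y_2^TPy_3)(F^Ty_1)(F^Ty_4)^T$$

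and their transposes. Each $y_l$ is one of the vectors in the table. Hölder's inequality gives

$$\mathbb E\|Y\|_F^2\lesssim\eta^2j^2/s. \tag{15}$$

The terms containing some $z_i$ contribute to $\mathbb E\operatorname{Tr}Y$ at most

$$O\big(\eta\sqrt{j/s}+\eta^2j\sqrt{d/s}+\eta^2d\sqrt j\big)=O(\eta j\sqrt s),$$

where we used $j\ge s^{-2}$ and $s\ge d^{-1/2}$. The other terms contribute exactly $\eta\operatorname{Tr}[F^T(DP+PD+\mathcal N(P))F]$. By Lemma 4,

$$-C\eta j\sqrt s\le\mathbb E\operatorname{Tr}Y-2\eta\mu j\le C\eta j\sqrt s+C\eta sd. \tag{16}$$

**Large volumes grow slowly.** Take $j=k$. Then $sd\le k\sqrt s$, and $\tau:=\mathbb E\operatorname{Tr}Y\asymp\eta k\lesssim1$. The matrix $N-Z$ has rank at most $2B$, so $Y$ has rank at most $4B$. Apply Jensen's inequality first to the eigenvalues of $Y$ and then to the expectation:

$$\mathbb E\log\det(I+Y)\le4B\log\Big(1+\frac\tau{4B}\Big)\le\tau-C^{-1}\tau^2.$$

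By (16),

$$\tfrac1k\,\mathbb E\log\det(I+Y)\le2\eta\mu+C\eta\sqrt s-C^{-1}\eta^2k. \tag{17}$$

**Small volumes grow faster.** Take $j=r$. We have $I+Y=F^TAPAF\gtrsim F^TF\gtrsim sI$. Every eigenvalue $t$ of $Y$ thus satisfies $\log(1+t)\ge t-Ct^2\log d$. By (15), (16) and $\eta r/s\asymp\sqrt s$,

$$\tfrac1r\,\mathbb E\log\det(I+Y)\ge2\eta\mu-C\eta\sqrt s\log d. \tag{18}$$

Since $\eta k\ge\theta C_0\sqrt s\log d$, for large $C_0$ the bounds (17) and (18) show that $\log(V_{\mathcal J}^{1/k}/V_{\mathcal I}^{1/r})$ has drift at most $-C^{-1}\eta^2k$ whenever $|\mathcal J|=k$ and $|\mathcal I|=r$. Inequality (14) holds in the metric $P$ up to a factor $O(1/s)$. The martingale strong law now shows that mode $k$ collapses.

**A changing backbone.** In each window, use the $P$ and $\mu$ constructed at its first step. Within the window, $D$ and $\mathcal N(P)$ move by $O(s)$ in operator norm. This adds only $O(\eta j\sqrt s)$ to (16), so (17) and (18) remain valid.

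The total drift over one window is at most $-C^{-1}\eta^2k\,d^{8/7}\le-C^{-1}\theta^2C_0\log d$. Changing the metric between windows alters $\log(V_{\mathcal J}^{1/k}/V_{\mathcal I}^{1/r})$ by $O(\log d)$, with a constant independent of $C_0$. For large $C_0$ the net drift per window is uniformly negative, and the conclusion follows as before. ∎
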